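# THE CONFORMAL LABEL BUDGET WITHOUT THRESHOLDS: A THREE-ENTRY PROOF

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded pooled adaptation changes a conformal score while keeping marginal coverage and adding at most $B$ labels in expectation. The existing proof (Anonymous, 2027, Theorem 3) follows the recalibrated threshold and counts candidates in two score windows. We give a proof that tracks no threshold. If too many labels were added, the first, middle, and last of them would force the impossible chain $k\le |W_0|<|W_c|\le k$. The argument recovers the exact finite-sample bound under the original hypotheses, including arbitrary ties. A separate construction shows that the bound is attained.

## 1 Introduction

A conformal classifier retains a label unless too many calibration examples score better than it does (Vovk et al., 2005). Changing the score symmetrically preserves coverage but can greatly enlarge the prediction set. Anonymous (2027), which we call the source paper, limits this growth by ranking all candidate labels in one pool and bounding how far each may move. Its main theorem bounds the expected number of added labels when the old and new rules are each calibrated separately. Must a proof of this bound follow the two calibration thresholds?

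**Why thresholds create work.** The existing argument bounds the new threshold in lexicographic order and places each added label in a strict window above the old threshold. It then counts that window in the presence of ties. Since the old threshold depends on the held-out row, it also identifies the values this threshold can take and combines their windows.

**Counting witnesses.** At calibration rank $k$, a label is rejected when $k$ true labels from other rows precede it. We call these its witnesses. In an overlong sorted list of added labels, the first supplies $k$ witnesses and the middle supplies one more. The last is too far away to pass any of these $k+1$, so it cannot have been added.

**Our contributions.**

- We prove the full budget theorem from one pairwise comparison and one chain of inequalities, using no external result.
- We show that its finite-sample bound is attained when there are enough labels.

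## 2 Related Work

**Coverage and pairwise comparisons.** Describing conformal membership by a count of comparisons is the classical $p$-value formulation (Vovk et al., 2005; Tibshirani et al., 2026, Section 2.2). Hanselle et al. (2025) build predictors from comparisons alone, and Dewolf (2024, Section 6.2.2) treats lexicographic scores. Deterministic counting followed by symmetry is also established (Harrison, 2012; Barber et al., 2021). Our coverage argument is the standard one and is included for completeness.

**Stability and set containment.** Ndiaye (2022) encloses a conformal set between two others by identifying comparisons that survive bounded score perturbations. Chopra (2026) proves containment under ties by comparing the numbers of calibration scores strictly below a query. Our Eq. (7) uses the same principle. We apply it to count the labels at which containment fails.

**Budgeted score adaptation.** The closest work is Anonymous (2027), whose Appendix B contains the only earlier proof of the theorem that we know. The theorem, the pooled coordinate, the secondary key, and the reduction to a finite-pool count are all due to that paper. So is the observation that a gap in the pooled coordinate counts the intervening candidates. What we add is the three-entry proof of the finite-pool count and the example attaining it.

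## 3 Method

### 3.1 Problem setup

There are $K$ labels and $N=n+1$ rows $(X_i,Y_i,U_i)$, where $U_i$ is score randomization. Rows $1,\dots,n$ are used for calibration and row $N$ is the query. External information $\mathcal E$ fixes a real-valued base score $S_0$, a budget $B\ge0$, and an adjustment rule. For $0\le\alpha<1$, put

$$k=\lceil N(1-\alpha)\rceil,\qquad c=\max\{0,\lceil NB/2\rceil-1\},\qquad\text{so that}\quad c\le NB/2\le c+1. \tag{1}$$

An *entry* is a row–label pair $p=(i,y)$, with base score $s(p)=S_0(X_i,y,U_i)$. It is *true* if $y=Y_i$, so each row has exactly one true entry.

The adjustment rule assigns each entry a number $a(p)$ with $|a(p)|\le B/4$. It is label-free, meaning that it depends only on $(X_i,U_i)_{i\le N}$. It is also equivariant, meaning that permuting the input rows permutes the rows of $a$ in the same way. The pooled count and the adapted key are

$$H(u)=\frac1N\,\#\{p:s(p)\le u\},\qquad T(p)=\big(H(s(p))+a(p),\ s(p)\big), \tag{2}$$

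with keys ordered lexicographically.

For $f\in\{s,T\}$, let $C_{f,i}$ contain the labels $y$ for which $f(i,y)$ is at most the $k$th smallest of the values $f(j,Y_j)$, $j\ne i$. If $k=N$, it contains every label. The base and adapted prediction sets are $C_0=C_{s,N}$ and $C_a=C_{T,N}$.

### 3.2 Membership through witnesses

An *$f$-witness* against $p=(i,y)$ is a true entry $t$ outside row $i$ with $f(t)<f(p)$. A value exceeds the $k$th smallest member of a list exactly when at least $k$ members lie strictly below it. Hence

$$y\notin C_{f,i}\iff (i,y)\text{ has at least }k\ f\text{-witnesses}, \tag{3}$$

where both sides are false if $k=N$. We say that $f$ *rejects* the entry in this event and *accepts* it otherwise. An entry is *added* if $s$ rejects it and $T$ accepts it.

### 3.3 Protection through three entries

**Theorem 1** (Label budget; Anonymous, 2027, Theorem 3)**.** *In the setting of Section 3.1, suppose that the $N$ rows are exchangeable given $\mathcal E$. Then $\Pr(Y_N\in C_a\mid\mathcal E)\ge k/N\ge1-\alpha$, and*

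$$\mathbb E\big[\,|C_a\setminus C_0|\ \big|\ \mathcal E\big]\le d_N(B):=\frac{2\max\{0,\lceil NB/2\rceil-1\}}{N}\le B. \tag{4}$$

**Why three entries suffice.** By symmetry, it is enough to show that no pool contains $2c+1$ added entries. Sort such a list by base score. A true entry below one member of the list cannot be passed by the member $c$ places later. At least $k$ true entries lie below the first member. The middle member passes some true entry, which cannot be one of those, so at least $k+1$ lie below it. The last member passes none of these, and only one can belong to its own row. It is therefore rejected. Appendix A gives the complete proof.

## 4 Comparison

### 4.1 Main result: fewer steps for the same guarantee

The original proof is already short and elementary, so Table 1 records exactly what is saved. After the restatement (3), our argument uses no order statistic. It needs neither the stability of a quantile under perturbation nor its behavior under deletion of a row.

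Table 1: **Steps in the two proofs of the finite-pool bound.** Both proofs finish with the same average over rows.

| Step | Source paper, Appendix B | Appendix A here |
|---|---|---|
| Bound the recalibrated lexicographic threshold | Required | Not used |
| Show that the leave-one-out threshold takes at most two values | Required | Not used |
| Apply the displacement limit | Derive a strict window, then count it through its largest score | One comparison, Eq. (7) |
| Treat $k=N$ | Separate case | Contained in Eq. (3) |
| Conclude | Union of two windows | One chain, Eq. (8) |

### 4.2 Sharpness: is the factor two needed?

The simpler argument gives up nothing that a finer count could recover in general.

**Proposition 2** (The budget is attained)**.** *If $k<N$ and $c\le(K-1)\min\{k,N-k\}$, there are exchangeable rows, a base score, and an admissible adjustment with $\mathbb E|C_a\setminus C_0|=d_N(B)$.*

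For example, $K=1000$, $n=2000$, $\alpha=.05$, and $B=8$ give $k=1901$ and $c=8003$. The condition holds, and the worst-case expected addition is exactly $16006/2001\approx7.999$ labels. The construction is in Appendix B and plays no part in proving Theorem 1.

## 5 Conclusion

The label budget follows from two facts: a bounded adjustment cannot reverse distant entries, and holding out a row removes at most one witness. Applying them to three added entries gives the exact bound without locating either threshold.

## Reproducibility Statement

This note reports no experiments. Both proofs can be checked by hand from Sections 3.1 and 3.2.

## AI Use Statement

An AI system developed the arguments and wrote this note. The proofs have not been checked with a proof assistant.

## References

Anonymous. Energy-weighted conformal classification: Efficiency failure modes and cost-bounded adaptation. Under review at *ICLR*, 2027.

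Rina Foygel Barber, Emmanuel J. Candès, Aaditya Ramdas, and Ryan J. Tibshirani. Predictive inference with the jackknife+. *The Annals of Statistics*, 49(1):486–507, 2021.

Rudra Chopra. Calibration count reuse: Validity does not determine efficiency. arXiv preprint arXiv:2609.25138, 2026.

Nicolas Dewolf. A comparative study of conformal prediction methods for valid uncertainty quantification in machine learning. arXiv preprint arXiv:2405.02082, 2024.

Jonas Hanselle, Alireza Javanmardi, Tobias Florin Oberkofler, Yusuf Sale, and Eyke Hüllermeier. Conformal prediction without nonconformity scores. In *UAI*, 2025.

Matthew T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 99(1):57–69, 2012.

Eugene Ndiaye. Stable conformal prediction sets. In *ICML*, 2022.

Ryan J. Tibshirani, Rina Foygel Barber, and Aaditya Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv preprint arXiv:2608.27310, 2026.

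Vladimir Vovk, Alexander Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

**Guide to the appendices.** Appendix A proves Theorem 1, Appendix B proves Proposition 2, and Appendix C records what is and is not claimed.

## A Proof of the label budget

**Reduction to one pool.** Swapping rows $i$ and $N$ leaves $H$ unchanged and swaps the corresponding rows of $s$ and $T$. By exchangeability, the law of $(C_{s,i},C_{T,i},Y_i)$ given $\mathcal E$ is thus the same for every $i$. Summing over $i$ gives

$$\begin{aligned}N\,\mathbb E\big[|C_a\setminus C_0|\mid\mathcal E\big]&=\mathbb E\big[\#\{\text{added entries}\}\mid\mathcal E\big],\\ N\Pr(Y_N\in C_a\mid\mathcal E)&=\mathbb E\big[\#\{\text{true entries accepted by }T\}\mid\mathcal E\big].\end{aligned} \tag{5}$$

By (1), $d_N(B)=2c/N\le B$. It remains to prove the following two statements for every fixed pool.

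**At most $2c$ entries are added.** Suppose that $p_0,\dots,p_{2c}$ are distinct added entries with $s(p_0)\le\dots\le s(p_{2c})$. Let $W_r$ be the set of true entries $t$ with $s(t)<s(p_r)$.

For $r\in\{0,c\}$ and $t\in W_r$, the $c+1$ entries $p_r,\dots,p_{r+c}$ are counted by $H(s(p_{r+c}))$ but not by $H(s(t))$. Therefore

$$H(s(p_{r+c}))-H(s(t))\ \ge\ \frac{c+1}{N}\ \ge\ \frac B2\ \ge\ a(t)-a(p_{r+c}). \tag{6}$$

So the first coordinate of $T(t)$ is at most that of $T(p_{r+c})$, and its second coordinate is strictly smaller. That is,

$$t\in W_r\implies T(t)<T(p_{r+c}). \tag{7}$$

We obtain the contradiction

$$k\le|W_0|<|W_c|\le k, \tag{8}$$

with one inequality from each of three entries.

- **First entry.** Since $s$ rejects $p_0$, we have $|W_0|\ge k$.
- **Middle entry.** Since $p_c$ is added, one of its $s$-witnesses is not a $T$-witness. This entry lies in $W_c$, and by (7) it does not lie in $W_0$. Thus $W_0\subsetneq W_c$.
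- **Last entry.** By (7), every member of $W_c$ is a $T$-witness against $p_{2c}$, except possibly the one true entry in the row of $p_{2c}$. Since $T$ accepts $p_{2c}$, we have $|W_c|-1\le k-1$.

**At least $k$ true entries are accepted by $T$.** If $T$ rejects no true entry, it accepts all $N\ge k$ of them. Otherwise, a rejected true entry with the smallest key has at least $k$ $T$-witnesses, and by minimality they are all accepted. $\square$

## B Proof that the budget is attained

If $c=0$, Theorem 1 already gives equality. Assume $c\ge1$, so that $c/N<B/2$.

**Construction.** Present $N$ fixed, distinct inputs in uniformly random order, each with true label $1$. These rows are exchangeable. The number of added entries does not depend on their order, so we index the rows by their inputs and write $t_i=(i,1)$.

Choose a set $F$ of $c$ non-true entries from rows $k+1,\dots,N$, and a set $G$ of $c$ non-true entries from rows $1,\dots,k$. The hypothesis on $K$ makes this possible. Give all entries distinct base scores, increasing in the order

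$$t_1,\ \dots,\ t_k,\quad F,\quad t_{k+1},\quad G,\quad\text{all remaining entries}. \tag{9}$$

Set $a(i,1)=B/4$ and $a(i,y)=-B/4$ for $y\ne1$. This fixed array is label-free and equivariant.

**Added entries.** The true entries keep their relative order under $T$. Since $c/N<B/2$, every entry of $F$ has a smaller key than $t_k$, and every entry of $G$ has a smaller key than $t_{k+1}$.

An entry of $F$ has the $k$ $s$-witnesses $t_1,\dots,t_k$, while its $T$-witnesses lie among $t_1,\dots,t_{k-1}$. An entry of $G$ in row $i\le k$ has the $k$ $s$-witnesses $\{t_1,\dots,t_{k+1}\}\setminus\{t_i\}$, while its $T$-witnesses lie in $\{t_1,\dots,t_k\}\setminus\{t_i\}$. All $2c$ entries of $F\cup G$ are therefore added. By Appendix A there are no others, and (5) gives $\mathbb E|C_a\setminus C_0|=2c/N$. $\square$

## C Scope of the results

**What the theorem covers.** Theorem 1 has the hypotheses and conclusion of the source paper's Theorem 3. It therefore applies to that paper's pooled cost projection and adaptive linear shrinkage. Appendix A requires distinct entries but never distinct scores. It also holds as written when $c=0$, where the three entries coincide. As in the source, the bound is an expectation over both calibration and query rows.

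**What is not claimed.** We do not reprove the source paper's Theorems 1 and 2, which motivate its method and are not used in the budget theorem. Proposition 2 concerns the full class of exchangeable laws and bounded adjustments. It does not assert equality for i.i.d. data or for a particular clipped target.
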